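# Inheritance of Smoothness in Tensor Factorization with Total Variation and Tikhonov Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much of the smoothness of a third-order tensor can be passed on to its factors under the tensor–tensor product. Let an image have $n_3$ bands and tubal rank at most $r$, and let the factors have width at least $(1+\varepsilon)r$, with $\varepsilon>0$ fixed. We prove that the product of the total variations of the factors can be kept below $O(r^{3/2}n_3)$ times the total variation of the image, at every resolution, and that this order is optimal. We also control the total variation and Tikhonov terms in a single factorization. As a result, their hybrid is equivalent to an explicit regularizer of the product, formed from the mixed variation, a group total variation and the tensor nuclear norm. For the widths above, the coefficients in the upper estimate have optimal order. When the width is exactly $r$, the dependence on $n_3$ remains linear, and the exponent of $r$ lies between $3/2$ and $8/5$.

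**Keywords** Tensor factorization · Hybrid regularization · Mixed variation · Maximum volume

**Mathematics Subject Classification** 15A23 · 15A69 · 52A40 · 65F22

## 1 Introduction

Color images, videos and multispectral images are naturally stored as third-order tensors, and their missing entries are often recovered from a low-rank assumption. A widely used notion of rank for this purpose is the tubal rank, which comes from the tensor–tensor product ($t$-product) [6]. For $\mathcal B\in\mathbb R^{n_1\times w\times n_3}$ and $\mathcal C\in\mathbb R^{w\times n_2\times n_3}$, this product is given by

$$(\mathcal B*\mathcal C)(i,j,:)=\sum_{k=1}^w\mathcal B(i,k,:)\star\mathcal C(k,j,:),$$

where $\star$ is circular convolution. We call $w$ the *width*. The tubal rank of a tensor is the smallest width of its factorizations.

Zhang et al. [16] completed tensors by minimizing the tensor nuclear norm (TNN), and Zhou et al. [17] worked directly with the two factors. Lin, Ng and Zhao [8] added total variation (TV) and Tikhonov penalties on the factors. Their model rests on the empirical observation that the factors inherit the smoothness of the data. Since a tensor has many factorizations, this observation raises a question. *Does every smooth tensor of low tubal rank have smooth factors, with what loss, and can the same factors have a small Tikhonov penalty?* The factors given by the tensor singular value decomposition ($t$-SVD) do not settle it, because their loss is unbounded already at rank two (Example 3).

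Regularizers induced by penalties on factors have been studied in other settings; see, e.g., [11]. The Tikhonov penalty alone induces the nuclear norm [13]. Bach et al. [2] and Haeffele and Vidal [4] treated penalties that are homogeneous of degree two, which induce convex regularizers when the width is unrestricted. The penalty of [8] mixes degrees one and two, and is not of this kind.

The closest results that we know concern the selection of matrix columns. They are the rectangular maximum-volume theorem of Mikhalev and Oseledets [10] and the volumetric spanners of Hazan and Karnin [5] and Bhaskara et al. [3]. For $n_3=1$ and without the Tikhonov terms, they readily give a loss $O(r^{3/2})$ at width $O(r)$, while Auerbach's lemma gives $r^2$ at width $r$. Applied to the block circulant matrix of a tensor, they give a loss $O((rn_3)^{3/2})$ at width $O(rn_3)$. Recent bounds for selecting tensor slices [1] assume that the Fourier slices are suitably aligned.

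We obtain the loss $O(r^{3/2}n_3)$ at width $(1+\varepsilon)r$ with no alignment assumption, and we prove a matching lower bound for every width (Theorem 9). The same construction controls the Tikhonov terms (Theorem 4), which identifies the regularizer that the model of [8] places on the product, up to factors independent of the resolution (Corollary 5). At width $r$ we obtain $O(r^{8/5}n_3)$ (Theorem 6). This improves the Auerbach bound even for matrices, but we do not determine the optimal exponent of $r$ in that case.

Section 2 defines the induced regularizer and the inheritance constant. The upper bounds are proved in Sect. 3, and the cost of computing the factors is discussed in Sect. 4. Section 5 gives extremal examples, and Sect. 6 concludes.

## 2 The Induced Regularizer and the Inheritance Constant

We begin with notation. Write $n=n_3$, and let $\|\cdot\|_{\ell_1}$ and $\|\cdot\|_{\ell_2}$ be the entrywise norms. The Fourier slices of a tensor $\mathcal A$ are

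$$\hat A_l=\sum_{t=0}^{n-1}\mathcal A(:,:,t+1)e^{-2\pi \mathrm i lt/n},\qquad l=0,\dots,n-1 .$$

By [6], the Fourier slices of $\mathcal B*\mathcal C$ are $\hat B_l\hat C_l$, and $\|\mathcal A\|_{\ell_2}^2=\frac1n\sum_l\|\hat A_l\|_F^2$. The tubal rank equals $\max_l\operatorname{rank}\hat A_l$. We set $\|\mathcal A\|_{\rm TNN}=\frac1n\sum_l\|\hat A_l\|_*$. The tensors $\mathcal A^T$ and $\mathcal A^\dagger$ have Fourier slices $\hat A_l^*$ and $\hat A_l^\dagger$ (the pseudoinverse).

All tensors are real. To ensure this, matrix decompositions are chosen for $0\le l\le n/2$, are taken real when $l\in\{0,n/2\}$, and are extended to the other $l$ by conjugation. Lateral slices and tubes are denoted by lowercase letters.

### 2.1 The Regularizer Induced by the TV–Tikhonov Model

Fix $\mathcal D_1\in\mathbb R^{d_1\times n_1\times n}$ and $\mathcal D_2\in\mathbb R^{n_2\times d_2\times n}$, and put

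$$T_1(\mathcal B)=\|\mathcal D_1*\mathcal B\|_{\ell_1},\qquad T_2(\mathcal C)=\|\mathcal C*\mathcal D_2\|_{\ell_1}.$$

The TV terms of [8], including those for videos, are obtained by stacking its difference operators into $\mathcal D_1$ and $\mathcal D_2$. In Sects. 3 and 4, these two tensors are arbitrary.

Throughout, $1\le r\le\min\{n_1,n_2\}$, $w\ge r$, and $\mathcal X\in\mathbb R^{n_1\times n_2\times n}$ has tubal rank at most $r$. For $\alpha,\mu>0$, define

$$R_w(\mathcal X)=\min_{\mathcal B*\mathcal C=\mathcal X}\ \alpha T_1(\mathcal B)+\alpha T_2(\mathcal C)+\frac\mu2\|\mathcal B\|_{\ell_2}^2+\frac\mu2\|\mathcal C\|_{\ell_2}^2,\tag{2.1}$$

where the factors have width $w$. The completion model of [8] is equivalent to minimizing $\frac12\operatorname{dist}(\mathcal Z,S)^2+R_w(\mathcal Z)$ over $\mathcal Z$ of tubal rank at most $w$. Here $S$ consists of the tensors with entries in $[0,1]$ that agree with the observations.

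We compare $R_w$ with the TNN and with the quantities

$$V(\mathcal X)=\|\mathcal D_1*\mathcal X*\mathcal D_2\|_{\ell_1},$$

$$G_1(\mathcal X)=\sum_i\|(\mathcal D_1*\mathcal X)(i,:,:)\|_{\ell_2},\qquad G_2(\mathcal X)=\sum_j\|(\mathcal X*\mathcal D_2)(:,j,:)\|_{\ell_2}.$$

For difference operators, $V$ is the mixed (Vitali) variation, and $G_1,G_2$ are group total variations. Let $G=\max\{G_1,G_2\}$.

**Proposition 1** *Suppose that $\mathcal X=\mathcal B*\mathcal C$ with $T_1(\mathcal B)\le t_1$, $T_2(\mathcal C)\le t_2$, $\|\mathcal B\|_{\ell_2}\le e_1$ and $\|\mathcal C\|_{\ell_2}\le e_2$. Then*

$$V(\mathcal X)\le t_1t_2,\quad G_1(\mathcal X)\le t_1e_2,\quad G_2(\mathcal X)\le e_1t_2,\quad\|\mathcal X\|_{\rm TNN}\le e_1e_2.\tag{2.2}$$

**Proof** The first three inequalities follow from the triangle inequality and $\|a\star b\|_p\le\|a\|_1\|b\|_p$ for $p=1,2$. The last follows from $\|\hat B_l\hat C_l\|_*\le\|\hat B_l\|_F\|\hat C_l\|_F$ and the Cauchy–Schwarz inequality. $\square$

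### 2.2 The Inheritance Constant

By the *image setting* we mean the choice made in [8] for color and multispectral images:

$$(\mathcal D_1*\mathcal X)(i,:,:)=\mathcal X(i,:,:)-\mathcal X(i-1,:,:),\qquad(\mathcal X*\mathcal D_2)(:,j,:)=\mathcal X(:,j,:)-\mathcal X(:,j-1,:).$$

The differences are zero for $i=1$ and $j=1$, respectively. Put $\mathrm{TV}(\mathcal X)=T_1(\mathcal X)+T_2(\mathcal X)$. Taking differences at most doubles the $\ell_1$ norm, so

$$V(\mathcal X)\le2\min\{T_1(\mathcal X),T_2(\mathcal X)\}\le\mathrm{TV}(\mathcal X).\tag{2.3}$$

A scalar can be moved from one factor to the other, so the smoothness of a factorization is measured by the product $T_1(\mathcal B)T_2(\mathcal C)$.

**Definition 1** In the image setting, the *inheritance constant* is

$$K(r,w,n)=\sup_{\mathcal X}\ \inf_{\mathcal B*\mathcal C=\mathcal X}\frac{T_1(\mathcal B)T_2(\mathcal C)}{\mathrm{TV}(\mathcal X)}.$$

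The infimum is over factors of width $w$. The supremum is over all $n_1,n_2$ and all $\mathcal X$ of tubal rank at most $r$ with $\mathrm{TV}(\mathcal X)>0$.

## 3 Existence Analysis of Smooth Factor Tensors

In this section, we prove a converse of Proposition 1. We use local search for a large determinant. The determinant identity and the summation over columns in Lemma 2 are taken from the matrix arguments in [3, 9]. Those arguments exchange whole columns, but exchanging a slice of a tensor may make one of its Fourier slices singular. We therefore take short steps, whose gain is estimated in the first lemma.

**Lemma 1** *Let $z_l\in\mathbb C$ and $h_l\ge0$ for $0\le l<n$, and put $\rho_l(\sigma)=|1+\sigma z_l|^2+\sigma^2h_l$. Suppose that*

$$\sum_lh_l>4\sum_l|z_l|^2+64n^2,\tag{3.1}$$

*and let $\tau=(\sum_lh_l)^{-1/2}$. Then all $\rho_l(\pm\tau)$ are positive, and*

$$\frac12\sum_{\pm}\sum_l\log\frac{\rho_l(\pm\tau)}{(1+\tau)^2}-n^2\tau^2\ge\frac18 .$$

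**Proof** Put $u_l=\tau^2|z_l|^2$ and $v_l=\tau^2h_l$. Then $\sum u_l<1/4$, $\sum v_l=1$ and $n\tau<1/8$. In particular, $\rho_l(\pm\tau)>0$. Moreover,

$$\rho_l(\tau)\rho_l(-\tau)\ge(1+u_l+v_l)^2-4u_l=(1-u_l)^2+2v_l(1+u_l)+v_l^2\ge(1-u_l)^2(1+v_l)^2 .$$

Since $\prod(1-u_l)\ge3/4$ and $\prod(1+v_l)\ge2$, the quantity to be estimated is at least $\log\frac32-\frac14-\frac1{64}>\frac18$. $\square$

From now on, denote

$$\theta=\sqrt{\frac{w}{w-r+1}},\qquad\kappa=\theta w^{3/2}n,\qquad\lambda=\theta w\sqrt n .$$

**Lemma 2** *Let $\mathcal Y$ have tubal rank at most $r$ and lateral slices $y_1,\dots,y_m$ with $\|y_j\|_{\ell_2}\le\delta$, where $\delta>0$. Let $\nu_1,\dots,\nu_m>0$ have sum one, and define*

$$\mathbb K=\{\mathcal Y*s:\ s\in\mathbb R^{m\times1\times n},\ \|s\|_{\ell_1}\le1\}.$$

*There is a tensor $\mathcal F$ with $w$ lateral slices, all in $\mathbb K$, such that $\hat F_l$ and $\hat Y_l$ have the same range for each $l$, and*

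$$\|\mathcal F\|_{\ell_2}^2\le\frac{2r\delta^2}{n},\qquad\sum_j\nu_j\|\mathcal F^\dagger*y_j\|_{\ell_2}^2\le128\,\theta^2n.\tag{3.2}$$

**Proof** By scaling, assume $\delta=1$. Let $r_l=\operatorname{rank}\hat Y_l$. We regard $A_l=\hat F_l\hat F_l^*$ as an operator on the range of $\hat Y_l$, with determinant one if $r_l=0$.

We first construct an initial tensor. Let $\mathcal Y_\nu$ have lateral slices $\sqrt{\nu_j}\,y_j$. Let $\hat W_l\in\mathbb C^{m\times w}$ consist of the $r_l$ leading right singular vectors of the $l$th Fourier slice of $\mathcal Y_\nu$, followed by zero columns. Put $\mathcal F^0=n^{-1/2}\mathcal Y_\nu*\mathcal W$. Each lateral slice of $\mathcal W$ has $\ell_2$ norm at most one, so

$$\sum_j\sqrt{\nu_j}\,\|\mathcal W(j,k,:)\|_{\ell_1}\le\sqrt n .$$

Thus the lateral slices of $\mathcal F^0$ lie in $\mathbb K$. Also, $A_l^0=\frac1n\sum_j\nu_j\hat y_{jl}\hat y_{jl}^*$, which gives

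$$\|\mathcal F^0\|_{\ell_2}^2\le\frac1n,\qquad\sum_j\nu_j\|(\mathcal F^0)^\dagger*y_j\|_{\ell_2}^2=\sum_lr_l\le nr .$$

If $w-r\le8$, then $r\le9\theta^2$, and $\mathcal F^0$ satisfies (3.2).

Now let $w-r\ge9$. We will bound $\|\mathcal F^\dagger*y_j\|_{\ell_2}$ for each $j$ separately, so we may start from the tensor $\mathcal F^0$ formed with uniform weights. Define

$$\Phi(\mathcal F)=\sum_l\log\det A_l-n^2\|\mathcal F\|_{\ell_2}^2 .$$

Let $f_k$ be the lateral slices of the current $\mathcal F$. For a fixed $j$, put

$$q_l=\hat y_{jl}^*A_l^{-1}\hat y_{jl},\quad z_{kl}=\hat f_{kl}^*A_l^{-1}\hat y_{jl},\quad a_{kl}=\hat f_{kl}^*A_l^{-1}\hat f_{kl},\quad h_{kl}=(1-a_{kl})q_l.\tag{3.3}$$

Note that $0\le a_{kl}\le1$. We use two updates.

(a) If $\|\mathcal F\|_{\ell_2}^2>2r/n$, divide $\mathcal F$ by $\sqrt2$. Then $\Phi$ increases by at least $nr(1-\log2)>1/8$.

(b) If (3.1) holds for $(z_{kl},h_{kl})_l$ with some $j$ and $k$, take $\tau$ from Lemma 1 and replace $f_k$ by $(f_k\pm\tau y_j)/(1+\tau)$, with the sign giving the larger $\Phi$.

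To estimate the gain in (b), let $g=\hat f_{kl}+\sigma\hat y_{jl}$ with $\sigma$ real. By the matrix determinant lemma, replacing $\hat f_{kl}$ by $g$ multiplies $\det A_l$ by

$$(1-a_{kl})(1+g^*A_l^{-1}g)+|\hat f_{kl}^*A_l^{-1}g|^2=|1+\sigma z_{kl}|^2+\sigma^2h_{kl}.$$

For $A\succeq0$, the function $c\mapsto\det(A+cgg^*)$ is affine with nonnegative coefficients. Hence dividing $g$ by $1+\tau$ multiplies the determinant by at least $(1+\tau)^{-2}$. On average over the two signs, $\|\mathcal F\|_{\ell_2}^2$ increases by at most $\tau^2$. By Lemma 1, update (b) increases $\Phi$ by at least $1/8$.

Both updates keep the slices in $\mathbb K$ and keep every $A_l$ invertible. Since the slices lie in $\mathbb K$, we have $A_l\preceq w\hat Y_l\hat Y_l^*=wmnA_l^0$. Therefore neither update is available after at most

$$8n\big(1+r\log(wmn)\big)\tag{3.4}$$

steps. At that point the first inequality in (3.2) holds, and (3.1) fails for all $j$ and $k$. Fix $j$ and sum the reversed inequalities over $k$. Since $\sum_ka_{kl}=r_l\le r$ and $\sum_k|z_{kl}|^2=q_l$, we obtain

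$$(w-r-4)\sum_lq_l\le64wn^2 .$$

Finally, $\sum_lq_l=n\|\mathcal F^\dagger*y_j\|_{\ell_2}^2$ and $w-r-4\ge(w-r+1)/2$. This proves (3.2). $\square$

The next lemma combines two left factors without increasing the width.

**Lemma 3** *Let $\mathcal F\in\mathbb R^{n_1\times w\times n}$ and $\mathcal E\in\mathbb R^{n_1\times r\times n}$ satisfy $\operatorname{range}\hat F_l\subset\operatorname{range}\hat E_l$ for all $l$. There is $\mathcal Q\in\mathbb R^{r\times w\times n}$ with $\hat Q_l\hat Q_l^*=I_r$ such that $\mathcal B=\mathcal F+\mathcal E*\mathcal Q$ satisfies $\mathcal B*\mathcal B^\dagger*\mathcal E=\mathcal E$ and*

$$\|\mathcal B^\dagger*\mathcal E*\mathcal A\|_{\ell_2}\le\|\mathcal A\|_{\ell_2},\qquad\|\mathcal B^\dagger*\mathcal F*\mathcal A'\|_{\ell_2}\le\|\mathcal A'\|_{\ell_2}$$

*for all $\mathcal A,\mathcal A'$ of compatible sizes.*

**Proof** Take a polar decomposition $\hat E_l^\dagger\hat F_l=P_l\hat Q_l$, where $P_l\succeq0$ and $\hat Q_l\hat Q_l^*=I_r$. Then $\hat F_l=\hat E_lP_l\hat Q_l$ and $\hat B_l=\hat E_l(I+P_l)\hat Q_l$. Consequently,

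$$\hat E_l=\hat B_l\big[\hat Q_l^*(I+P_l)^{-1}\big],\qquad\hat F_l=\hat B_l\big[\hat Q_l^*(I+P_l)^{-1}P_l\hat Q_l\big].$$

Both bracketed matrices are contractions, and $\hat B_l^\dagger\hat B_l$ is an orthogonal projection. The claims follow. $\square$

**Theorem 4** *Let $\mathcal X$ have tubal rank at most $r\le w$. Suppose that $t_1,t_2,e_1,e_2>0$ satisfy*

$$\kappa V(\mathcal X)\le t_1t_2,\quad\lambda G_1(\mathcal X)\le t_1e_2,\quad\lambda G_2(\mathcal X)\le e_1t_2,\quad\|\mathcal X\|_{\rm TNN}\le e_1e_2.\tag{3.5}$$

*Then $\mathcal X=\mathcal B*\mathcal C$ for factors of width $w$ such that*

$$T_1(\mathcal B)\le2t_1,\quad T_2(\mathcal C)\le23t_2,\quad\|\mathcal B\|_{\ell_2}\le3e_1,\quad\|\mathcal C\|_{\ell_2}\le2e_2 .$$

**Proof** We construct one left factor to control $T_2(\mathcal C)$ and another to control $\|\mathcal C\|_{\ell_2}$.

Let $x_1,\dots,x_m$ be the nonzero lateral slices of $\mathcal X*\mathcal D_2$. Put

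$$\omega_j=\frac{w}{t_1}T_1(x_j)+\frac{\sqrt{w/n}}{e_1}\|x_j\|_{\ell_2},\qquad\omega=\sum_j\omega_j .$$

By (3.5),

$$\omega=\frac{wV(\mathcal X)}{t_1}+\frac{\sqrt{w/n}\,G_2(\mathcal X)}{e_1}\le\frac{2t_2}{\theta n\sqrt w}.$$

Apply Lemma 2 with $y_j=x_j/\omega_j$, $\nu_j=\omega_j/\omega$ and $\delta=e_1\sqrt{n/w}$. Since $T_1(y_j)\le t_1/w$, the same bound holds throughout $\mathbb K$. Using also (3.2) and the Cauchy–Schwarz inequality, we get

$$T_1(\mathcal F)\le t_1,\qquad\|\mathcal F\|_{\ell_2}\le\sqrt2e_1,\qquad\sum_j\|\mathcal F^\dagger*x_j\|_{\ell_2}\le\omega\theta\sqrt{128n}\le\frac{23t_2}{\sqrt{wn}}.\tag{3.6}$$

If $m=0$, take $\mathcal F=0$, for which the three bounds are trivial.

Next, let $\hat X_l=U_l\Sigma_lW_l^*$ be an SVD with $\Sigma_l$ of size $r\times r$. Define $\mathcal E$ and $\mathcal A$ by

$$\Lambda_l=\frac{e_2^2}{r}I_r+\frac{e_2}{e_1}\Sigma_l,\qquad\hat E_l=\hat X_lW_l\Lambda_l^{-1/2},\qquad\hat A_l=\Lambda_l^{1/2}W_l^*.\tag{3.7}$$

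Then $\mathcal X=\mathcal E*\mathcal A$ and $\operatorname{range}\hat F_l\subset\operatorname{range}\hat X_l=\operatorname{range}\hat E_l$. Furthermore,

$$\|\mathcal E\|_{\ell_2}^2\le\frac{e_1}{e_2}\|\mathcal X\|_{\rm TNN}\le e_1^2,\qquad\|\mathcal A\|_{\ell_2}^2=e_2^2+\frac{e_2}{e_1}\|\mathcal X\|_{\rm TNN}\le2e_2^2 .$$

Take $\mathcal B=\mathcal F+\mathcal E*\mathcal Q$ from Lemma 3, and let $\mathcal C=\mathcal B^\dagger*\mathcal X$. Then $\mathcal B*\mathcal C=\mathcal X$, $\|\mathcal B\|_{\ell_2}\le(1+\sqrt2)e_1$ and $\|\mathcal C\|_{\ell_2}\le\sqrt2e_2$. Since $x_j=\mathcal F*\mathcal F^\dagger*x_j$, Lemma 3 and (3.6) give

$$T_2(\mathcal C)=\sum_j\|\mathcal B^\dagger*x_j\|_{\ell_1}\le\sqrt{wn}\sum_j\|\mathcal F^\dagger*x_j\|_{\ell_2}\le23t_2 .$$

Finally, $W_l\Lambda_l^{-1/2}\hat Q_l$ has spectral norm at most $\sqrt r/e_2$. Hence each horizontal slice of $\mathcal D_1*\mathcal E*\mathcal Q$ has $\ell_2$ norm at most $\sqrt r/e_2$ times that of the corresponding slice of $\mathcal D_1*\mathcal X$. It has $wn$ entries, so

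$$T_1(\mathcal E*\mathcal Q)\le\frac{\sqrt{rwn}\,G_1(\mathcal X)}{e_2}\le\frac{\lambda G_1(\mathcal X)}{e_2}\le t_1 .$$

Together with (3.6), this yields $T_1(\mathcal B)\le2t_1$. $\square$

For $a,b>0$, denote

$$\Psi_{a,b}(\mathcal X)=\alpha\big(aV(\mathcal X)\big)^{1/2}+(\alpha^2\mu)^{1/3}\big(bG(\mathcal X)\big)^{2/3}+\mu\|\mathcal X\|_{\rm TNN}.$$

**Corollary 5** (The induced regularizer) *For all $\alpha,\mu>0$ and all $\mathcal X$ of tubal rank at most $r\le w$,*

$$\tfrac13\Psi_{1,1}(\mathcal X)\le R_w(\mathcal X)\le32\,\Psi_{\kappa,\lambda}(\mathcal X),\tag{3.8}$$

*and the infimum of $T_1(\mathcal B)T_2(\mathcal C)$ over factorizations of width $w$ is at most $46\kappa V(\mathcal X)$. If $w\ge(1+\varepsilon)r$ with $0<\varepsilon\le1$, then $\kappa$ and $\lambda$ may be replaced by $4\varepsilon^{-1/2}r^{3/2}n$ and $3\varepsilon^{-1/2}r\sqrt n$, respectively.*

**Proof** By the arithmetic–geometric mean inequality,

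$$\alpha t_1+\alpha t_2\ge2\alpha\sqrt{t_1t_2},\qquad\alpha t+\frac\mu2e^2\ge\frac32(\alpha^2\mu)^{1/3}(te)^{2/3},\qquad\frac\mu2(e_1^2+e_2^2)\ge\mu e_1e_2.\tag{3.9}$$

With (2.2), this shows that each term of $\Psi_{1,1}(\mathcal X)$ is at most $R_w(\mathcal X)$.

For the upper bound, assume $\mathcal X\ne0$ and let $\psi=\Psi_{\kappa,\lambda}(\mathcal X)$. Then (3.5) holds with $t_1=t_2=\psi/\alpha$ and $e_1=e_2=\sqrt{\psi/\mu}$. Theorem 4 gives $R_w(\mathcal X)\le(25+13/2)\psi$.

For the bound on the product, choose any $t_1,t_2>0$ with $t_1t_2>\kappa V(\mathcal X)$, and then take $e_1,e_2$ large enough for (3.5).

For the last claim, use the width $\min\{w,2r\}$, for which $\theta^2\le2/\varepsilon$, and pad the factors with zeros. $\square$

In the image setting, (3.8) shows that the two TV terms jointly measure the mixed variation, which can be much smaller than $\mathrm{TV}(\mathcal X)$. For instance, the indicator of an axis-parallel rectangle in one band has $V\le4$, whatever its perimeter. The group TV term comes from pairing the TV penalty on one factor with the Tikhonov penalty on the other.

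For $w=r$ we have $\kappa=r^2n$. The next result lowers this exponent when only the TV terms are considered.

**Theorem 6** *If $\mathcal X$ has tubal rank at most $r$, then the infimum of $T_1(\mathcal B)T_2(\mathcal C)$ over factorizations of width $r$ is at most $17r^{8/5}nV(\mathcal X)$.*

**Proof** Fix a factorization $\mathcal X=\mathcal B_0*\mathcal C_0$ of width $r$ and a number $\eta>0$. On $\mathbb R^{r\times1\times n}$, define the norm $\varphi(\xi)=T_1(\mathcal B_0*\xi)+\eta\|\xi\|_{\ell_2}$. It satisfies

$$T_1(\mathcal B_0*\xi)\le\varphi(\xi),\qquad\varphi(\xi*s)\le\varphi(\xi)\|s\|_{\ell_1}\quad\text{for every tube }s.\tag{3.10}$$

List the nonzero lateral slices of $\mathcal C_0*\mathcal D_2$ and of $\eta\mathcal I$ as $\xi_1,\dots,\xi_m$, where $\mathcal I$ is the $r\times r\times n$ identity tensor. Let $V_\eta=\sum_j\varphi(\xi_j)$, so that $V_\eta\to V(\mathcal X)$ as $\eta\to0$. Write $\xi_j=V_\eta\nu_jy_j$ with $\varphi(y_j)=1$, $\nu_j>0$ and $\sum\nu_j=1$.

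The matrices $\sum_j\nu_j\hat y_{jl}\hat y_{jl}^*$ are positive definite. Let $\mathcal S$ have their square roots as Fourier slices. Replace $\mathcal B_0,\mathcal C_0,\xi_j,y_j,\varphi$ by $\mathcal B_0*\mathcal S$, $\mathcal S^{-1}*\mathcal C_0$, $\mathcal S^{-1}*\xi_j$, $\mathcal S^{-1}*y_j$, $\varphi(\mathcal S*\cdot)$. This preserves (3.10) and $\varphi(y_j)=1$, and it gives

$$\sum_j\nu_j\hat y_{jl}\hat y_{jl}^*=I_r\quad\text{for all }l.\tag{3.11}$$

Set $p=r$ if $r\le32$, and $p=\lceil r^{4/5}\rceil$ otherwise. In the second case, $16<p\le\frac{17}{16}r^{4/5}<r$. We choose $r-p$ slices by maximizing a volume, and the other $p$ by orthogonal completion.

If $p=r$, let $\mathcal F$ be empty. Otherwise, let $\mathcal F\in\mathbb R^{r\times(r-p)\times n}$ maximize $\prod_l\det(\hat F_l^*\hat F_l)$ subject to $\varphi(f_k)\le1$ for each lateral slice $f_k$. The maximum exists and is positive. The orthogonal projection $\Pi_l=I-\hat F_l\hat F_l^\dagger$ has rank $p$. For fixed $k$ and $j$, put

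$$\gamma_l=\big((\hat F_l^*\hat F_l)^{-1}\big)_{kk},\qquad z_l=(\hat F_l^\dagger\hat y_{jl})_k,\qquad h_l=\gamma_l\|\Pi_l\hat y_{jl}\|_2^2 .$$

The squared distance of $\hat f_{kl}$ from the span of the other columns is $1/\gamma_l$. For $\hat f_{kl}+\sigma\hat y_{jl}$, it is $(|1+\sigma z_l|^2+\sigma^2h_l)/\gamma_l$. If (3.1) held, then by Lemma 1 one of the admissible slices $(f_k\pm\tau y_j)/(1+\tau)$ would increase the product of determinants. Thus (3.1) fails for every $j$.

By (3.11), the $\nu$-averages over $j$ of $h_l$ and $|z_l|^2$ are $p\gamma_l$ and $\gamma_l$. It follows that $(p-4)\sum_l\gamma_l\le64n^2$. Let $c_{kj}$ be the $k$th tube of $\mathcal F^\dagger*y_j$. Every tube $c$ satisfies $\|c\|_{\ell_1}^2\le\sum_l|\hat c_l|^2$, so

$$\sum_j\nu_j\|c_{kj}\|_{\ell_1}\le\Big(\sum_l\gamma_l\Big)^{1/2}\le n\sqrt{86/p}.\tag{3.12}$$

Now choose $\mathcal W\in\mathbb R^{r\times p\times n}$ so that the columns of $\hat W_l$ form an orthonormal basis of the range of $\Pi_l$. Let $g_k$ be its lateral slices, and put $c'_{kj}=g_k^T*y_j$. By (3.11), we have $\sum_j\nu_j\sum_l|\hat c'_{kjl}|^2=n$ and $g_k=\sum_j\nu_j\,y_j*(c'_{kj})^T$. Transposition only permutes the entries of a tube. Therefore

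$$\varphi(g_k)\le\sum_j\nu_j\|c'_{kj}\|_{\ell_1}\le\sqrt n.\tag{3.13}$$

Put $\mathcal B=\mathcal B_0*[\mathcal F,\mathcal W]$ and $\mathcal C=[\mathcal F^\dagger;\mathcal W^T]*\mathcal C_0$. Then $\mathcal B*\mathcal C=\mathcal X$. By (3.10), (3.12) and (3.13), the numbers $T_1(\mathcal B(:,k,:))$ and $T_2(\mathcal C(k,:,:))$ are at most $1$ and $V_\eta n\sqrt{86/p}$ for $k\le r-p$. For the other $k$, they are at most $\sqrt n$ and $V_\eta\sqrt n$. Rescale each pair of slices by reciprocal factors so that its two bounds agree. Then

$$T_1(\mathcal B),\ T_2(\mathcal C)\le\sqrt{nV_\eta}\,\big[(r-p)(86/p)^{1/4}+p\big].$$

The bracket is at most $2r^{4/5}$ if $r\le32$, and at most $(86^{1/4}+\frac{17}{16})r^{4/5}<\sqrt{17}\,r^{4/5}$ otherwise. Letting $\eta\to0$ completes the proof. $\square$

## 4 Implementation

The proof of Theorem 4 gives a finite algorithm in the Fourier domain. We count exact arithmetic operations, and assign the cost $O(ab\min\{a,b\})$ to the SVD of an $a\times b$ matrix.

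First, form the $m\le d_2$ slices $y_j$ and the initial tensor $\mathcal F^0$ of Lemma 2. If $w-r\ge9$, apply updates (a) and (b) until neither is available. In (3.3), $z_{kl}$ is the $(k,j)$ entry of $\hat F_l^\dagger\hat Y_l$, and $q_l$ is the squared norm of its $j$th column. The numbers $a_{kl}$ form the diagonal of $\hat F_l^\dagger\hat F_l$. Hence all pairs $(j,k)$ can be tested in $O(nn_1w(w+d_2))$ operations. By (3.4), the updates require

$$O\big(rwn_1n^2(w+d_2)\log(2wnd_2)\big)$$

operations in total. The remaining steps are (3.7), the polar decompositions in Lemma 3, and the product $\mathcal C=\mathcal B^\dagger*\mathcal X$. They need a fixed number of SVDs and matrix products for each Fourier slice. Factors satisfying the upper bound in (3.8) are therefore found in polynomially many operations.

## 5 Extremal Examples

In this section, we work in the image setting and show that the orders $r^{3/2}n$ and $r\sqrt n$ cannot be lowered at any width. We need the following known results.

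**Lemma 7**

(i) ([7]) *The polytopes in $\mathbb R^d$ with at most $k\ge3$ vertices form a class of VC dimension $O(d^2k\log k)$.*

(ii) ([15]) *There is an absolute constant $c_0$ with the following property. Take a class of polytopes of VC dimension at most $v\ge1$, and $N\ge c_0v$ independent samples from a distribution. With probability at least $3/4$, the empirical frequency of every member of the class is within $1/4$ of its probability.*

(iii) ([14]) *Every $d$-dimensional central section of $[-1,1]^q$ has volume at least $2^d$.*

(iv) ([12]) *The product of the volumes of a symmetric convex body in $\mathbb R^d$ and its polar is at most the squared volume of the Euclidean unit ball, and hence at most $(2\pi e/d)^d$.*

For a matrix $U\in\mathbb R^{d\times q}$, let $\operatorname{ac}(U)=\{Ub:\|b\|_1\le1\}$. If $UU^T=I$, the polar of $\operatorname{ac}(U)$ is isometric to a central section of $[-1,1]^q$. Thus (iii), (iv) and a linear change of variables give, for every $U$ of rank $d$,

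$$\operatorname{vol}(\operatorname{ac}(U))^{1/d}\le\frac{\pi e}{d}\det(UU^T)^{1/(2d)}.\tag{5.1}$$

**Lemma 8** *For every $d\ge1$, there are points $x_1,\dots,x_N\in[-1,1]^d$ spanning $\mathbb R^d$, with $N=O(d^4\log(2d))$, such that the following hold for every $q$.*

(i) $\sum_{i,j}|\langle x_i,x_j\rangle|\le2N^2\sqrt d$.

(ii) *If $U\in\mathbb R^{d\times q}$ and $x_i=Ub_i$ for all $i$, then $\det(UU^T)^{1/(2d)}\sum_i\|b_i\|_1\ge Nd/49$.*

(iii) *If $b_i,c_j\in\mathbb R^q$ and $\langle b_i,c_j\rangle=\langle x_i,x_j\rangle$ for all $i,j$, then $\big(\sum_i\|b_i\|_1\big)\big(\sum_j\|c_j\|_1\big)\ge(Nd/49)^2$.*

**Proof** Draw $N\ge d$ independent uniform points from the cube. The expectation of $N^{-2}\sum\langle x_i,x_j\rangle^2$ is at most $d/9+d^2/N\le2d$. By the Markov and Cauchy–Schwarz inequalities, (i) holds with probability at least $1/2$.

By Lemma 7(i), (ii), a suitable $N=O(d^4\log(2d))$ gives the following with probability at least $3/4$: every polytope with at most $2(d^2+d)$ vertices that contains more than half of the points has volume greater than $2^d/4$. Fix points with both properties. They span $\mathbb R^d$, since otherwise they would lie in such a polytope of volume zero.

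For (ii), write $U=AU_0$ with $A=(UU^T)^{1/2}$. The squared lengths of the columns of $U_0$ sum to $d$. Thus at most $d^2$ columns are longer than $d^{-1/2}$, and the others lie in $\operatorname{ac}(I_d)$. Let $U_1$ consist of the long columns and the columns of $I_d$. Then $\operatorname{ac}(U_0)\subset\operatorname{ac}(U_1)$ and $U_1U_1^T\preceq2I$.

Put $\beta=N^{-1}\sum\|b_i\|_1$. More than half of the points lie in the polytope $2\beta A\operatorname{ac}(U_1)$. By (5.1),

$$\frac12\le\Big(\frac{2^d}{4}\Big)^{1/d}\le2\beta(\det A)^{1/d}\,\frac{\sqrt2\,\pi e}{d}.$$

Since $4\sqrt2\,\pi e<49$, this proves (ii).

For (iii), let $L_1$ and $L_2$ be the spans of the $b_i$ and of the $c_j$. Let $P_1$ be the orthogonal projection onto the orthogonal complement of $L_1\cap L_2^\perp$ in $L_1$, and define $P_2$ symmetrically. Then $\langle P_1b_i,P_2c_j\rangle=\langle x_i,x_j\rangle$.

If $\sum s_ix_i=0$, then $\sum s_ib_i\in L_1\cap L_2^\perp$, so $\sum s_iP_1b_i=0$. Hence $P_1b_i=M_1x_i$ for a matrix $M_1$ with the same range as $P_1$. Likewise, $P_2c_j=M_2x_j$. We have $M_1^TM_2=I_d$, so the Cauchy–Binet formula and the Cauchy–Schwarz inequality give

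$$\det(M_1^TM_1)\det(M_2^TM_2)\ge1 .$$

Moreover, $x_i=M_1^\dagger b_i=M_2^\dagger c_i$ and $M_k^\dagger(M_k^\dagger)^T=(M_k^TM_k)^{-1}$. Apply (ii) to $M_1^\dagger$ and $M_2^\dagger$, and multiply the two inequalities. $\square$

**Example 1** This example concerns the two TV terms. Take the points of Lemma 8 with $d=r$, and let $L=\lfloor n/2\rfloor+1$. Let $\mathcal Y\in\mathbb R^{LN\times LN\times n}$ be block diagonal, with blocks

$$\mathcal Y^{(l)}(i,j,t+1)=\langle x_i,x_j\rangle\cos(2\pi lt/n),\qquad l=0,\dots,L-1 .$$

Define $\mathcal X\in\mathbb R^{2LN\times2LN\times n}$ by $\mathcal X(2i,2j,:)=\mathcal Y(i,j,:)$, with all other tubes zero. Each Fourier slice of $\mathcal Y$ has exactly one nonzero block, so $\mathcal X$ has tubal rank $r$. By Lemma 8(i),

$$0<\mathrm{TV}(\mathcal X)\le4\|\mathcal Y\|_{\ell_1}\le8LnN^2\sqrt r .$$

Let $\mathcal X=\mathcal B*\mathcal C$, with any width. Since $(\mathcal D_1*\mathcal X*\mathcal D_2)(2i,2j,:)=\mathcal Y(i,j,:)$, we have $\mathcal Y^{(l)}=\mathcal B^{(l)}*\mathcal C^{(l)}$. Here the $\mathcal B^{(l)}$ are disjoint groups of horizontal slices of $\mathcal D_1*\mathcal B$, and the $\mathcal C^{(l)}$ are disjoint groups of lateral slices of $\mathcal C*\mathcal D_2$.

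The $l$th Fourier slice of $\mathcal Y^{(l)}$ is the Gram matrix of the $x_i$ multiplied by $n$ or $n/2$. A complex factorization $BC$ of a real matrix gives the real factorization $[\operatorname{Re}B,\operatorname{Im}B][\operatorname{Re}C;-\operatorname{Im}C]$, with each $\ell_1$ norm multiplied by at most $\sqrt2$. A Fourier coefficient of a tube is bounded by its $\ell_1$ norm. Therefore Lemma 8(iii) yields

$$\|\mathcal B^{(l)}\|_{\ell_1}\|\mathcal C^{(l)}\|_{\ell_1}\ge\frac n4\Big(\frac{Nr}{49}\Big)^2 .$$

By the Cauchy–Schwarz inequality over the blocks, and since $L\ge n/2$,

$$T_1(\mathcal B)T_2(\mathcal C)\ge\frac{L^2n}{4}\Big(\frac{Nr}{49}\Big)^2\ge10^{-6}r^{3/2}n\,\mathrm{TV}(\mathcal X).\tag{5.2}$$

The side length of this image is $O(nr^4\log(2r))$. Scaling it and adding a constant puts its entries in $[0,1]$. This preserves the final bound in (5.2) and raises the tubal rank by at most one.

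**Example 2** This example concerns the group TV term. Take the points of Lemma 8 with $d=rn$, and regard them as elements of $\mathbb R^{1\times r\times n}$. Let $\mathcal X_M\in\mathbb R^{2MN\times r\times n}$ have zero odd horizontal slices, and let its even horizontal slices run $M$ times through $x_1,\dots,x_N$. Its tubal rank is at most $r$. As $M\to\infty$ with $r,n$ fixed,

$$G_1(\mathcal X_M)\le2MN\sqrt{rn},\qquad V(\mathcal X_M)=O(M),\qquad G_2(\mathcal X_M)+\|\mathcal X_M\|_{\rm TNN}=O(\sqrt M).\tag{5.3}$$

Let $\mathcal X_M=\mathcal B*\mathcal C$. Each copy of $x_i$ equals $b*\mathcal C$, where $b$ is the corresponding horizontal slice of $\mathcal D_1*\mathcal B$. The columns of the matrix $U$ of the map $b\mapsto b*\mathcal C$ are the cyclic shifts of the horizontal slices of $\mathcal C$. Hence

$$\det(UU^T)^{1/d}\le\frac{\operatorname{tr}(UU^T)}{d}=\frac{\|\mathcal C\|_{\ell_2}^2}{r}.$$

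Applying Lemma 8(ii) to each of the $M$ runs gives

$$T_1(\mathcal B)\|\mathcal C\|_{\ell_2}\ge MNr^{3/2}n/49.\tag{5.4}$$

**Example 3** Here we show that the $t$-SVD factors need not inherit smoothness. Let $n=1$, and let $Y$ be the symmetric matrix of order $M+1$ whose only nonzero entries are $Y_{11}=1$ and $Y_{1j}=Y_{j1}=M^{-1/2}$ for $j>1$. Insert zero rows and columns as in Example 1. The resulting $\mathcal X$ has rank two, and $\mathrm{TV}(\mathcal X)\le12\sqrt M$.

The leading singular value of $Y$ is $\phi=(1+\sqrt5)/2$. Its unit singular vector is proportional to $(\phi,M^{-1/2},\dots,M^{-1/2})$ and has $\ell_1$ norm at least $\sqrt M/2$. Thus $T_1(\mathcal B)T_2(\mathcal C)\ge M/4$, however the singular values are divided between the two SVD factors. The loss is at least $\sqrt M/48$, whereas Theorem 6 gives factors with bounded loss.

**Theorem 9** (Sharpness) *Consider the image setting, with $r,n\ge1$ and $w\ge r$.*

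(i) *We have*

$$10^{-6}r^{3/2}n\le K(r,w,n)\le17r^{8/5}n .$$

*If $w\ge(1+\varepsilon)r$ with $0<\varepsilon\le1$, then also $K(r,w,n)\le184\,\varepsilon^{-1/2}r^{3/2}n$.*

(ii) *Suppose that $a,b,c\ge0$ satisfy*

$$R_w(\mathcal X)\le\alpha\big(aV(\mathcal X)\big)^{1/2}+(\alpha^2\mu)^{1/3}\big(bG(\mathcal X)\big)^{2/3}+c\mu\|\mathcal X\|_{\rm TNN}$$

*for all $n_1,n_2,\alpha,\mu$ and all $\mathcal X$ of tubal rank at most $r$. Then $a\ge10^{-6}r^{3/2}n$ and $b\ge r\sqrt n/98$.*

**Proof** The lower bound in (i) is (5.2). The upper bounds follow from (2.3), Theorem 6 and Corollary 5.

For (ii), first take $\mathcal X$ from Example 1, for which $V(\mathcal X)>0$. By (3.9), (5.2) and (2.3), we have $R_w(\mathcal X)\ge\alpha(10^{-6}r^{3/2}nV(\mathcal X))^{1/2}$. Letting $\mu\to0$ gives the bound on $a$.

Next, take $\alpha=\mu=1$ in Example 2. By (3.9) and (5.4), we have $R_w(\mathcal X_M)\ge(MNr^{3/2}n/49)^{2/3}$. By (5.3), the assumed upper bound is at most $(2bMN\sqrt{rn})^{2/3}+O(\sqrt M)$. Letting $M\to\infty$ gives the bound on $b$. $\square$

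## 6 Concluding Remark

The smoothness of an image of tubal rank at most $r$ can be transferred to its factors with a loss that does not depend on the resolution. For widths at least $(1+\varepsilon)r$ with $\varepsilon$ fixed, the worst-case loss has exact order $r^{3/2}n_3$. For these widths, the TV and Tikhonov penalties can be controlled together, with coefficients of optimal order. For width exactly $r$, the linear dependence on $n_3$ is sharp, but the gap between the exponents $3/2$ and $8/5$ remains open.
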